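# Optimal Wavelet Prediction in Functional Quantile Regression for Every Covariance, and Its Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantile regression on multiple bounded functional predictors whose covariance is arbitrary and unknown. For wavelet lasso and group lasso classes of slopes, we give the minimax prediction risk of every covariance up to logarithms, and attain it in polynomial time without error moments. Combining the two penalties creates a computational barrier. The constrained sparse group lasso is always within a factor $1+\lambda_2/\lambda_1$ of the minimax risk, up to logarithms. Under the planted clique conjecture, no polynomial-time estimator improves this factor by a power: the minimax risk can be about $n^{-1}$ while the estimator's risk is about $n^{-3/4}$. This happens although the class is convex and its likelihood is easy to maximize. Under the bipartite planted clique conjecture we obtain a dichotomy for Besov balls $B^s_{p,q}$ with $1\le p\le2$. Near-optimal prediction for every covariance is possible in polynomial time if and only if $p=1$ or $p=2$.

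*Keywords:* Functional data analysis; Sparse group lasso; Besov ball; Minimax prediction; Planted clique

## 1 Introduction

Functional regression relates a scalar response to one or more curves. With $m$ functional predictors, the linear model for the $\tau$-th conditional quantile is
$$Q_\tau(y\mid x)=\sum_{l=1}^m\int_0^1x_l(t)\beta_l(t)\,dt. \tag{1}$$
The slopes are commonly expanded in principal components (Kato, 2012), reproducing kernels (Cai and Yuan, 2012) or wavelets (Zhao et al., 2012). Wavelets describe local features with few coefficients. Yu et al. (2017) combined them with the sparse group lasso penalty and gave convex programs for the estimator.

The prediction bound of Yu et al. assumes that the covariate vectors have bounded norm and that their Gram matrix has eigenvalues bounded away from zero. Taking the trace shows that both cannot hold as the resolution grows. The difficulty is intrinsic, because the covariance operator of a curve is compact. The sharp theory of the sparse group lasso (Cai et al., 2022) also needs a well-conditioned covariance. Two questions therefore remain. What is the best prediction error for the covariance at hand, and can an efficient algorithm attain it?

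Answers are known for two kinds of slope class. For a Hilbert ball, the rate is determined by the eigenvalues of a single operator (Cai and Yuan, 2012; see Yan and Yao, 2026, for discretely observed curves). With a fixed design and normal errors, computable linear estimators are nearly minimax on a larger family that includes $\ell_p$ balls with $p\ge2$ (Juditsky and Nemirovski, 2018; see also Neykov, 2025). In that setting, L. Zhang (2013) expressed the risk of an $\ell_1$ ball through Kolmogorov widths and attained it up to logarithms in polynomial time. His paper is the closest to ours. For general convex classes, entropy characterizes the rate (Yang and Barron, 1999; Neykov, 2023), but the estimators search exponentially large sets. This leaves open the group lasso, the sparse group lasso, and the range $1<p<2$ of spatially inhomogeneous slopes.

This paper makes three contributions. First, we give an eigenvalue formula for the minimax risk over any convex hull of centred ellipsoids, for every covariance. A polynomial-time quantile estimator attains it up to logarithms. Second, we determine the worst-case price of polynomial time on the sparse group ball. It is the ratio of the two tuning parameters, and the constrained form of the estimator of Yu et al. pays no more. Third, we show that polynomial time costs a power of $n$ on every Besov ball with $1<p<2$.

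The computational lower bounds are conditional on planted clique hypotheses. Earlier gaps in sparse regression concern nonconvex sets of exactly sparse vectors (Y. Zhang et al., 2014; Buhai et al., 2024; Kelner et al., 2024). We know of no earlier gap for these convex classes.

Section 2 defines the classes and the estimator. Section 3 gives the risk bounds. Section 4 gives the algorithm and the computational lower bounds. Section 5 discusses their scope, and all proofs are in the Appendix.

## 2 Wavelet-based Estimation

### 2.1 Wavelet Coefficients and Slope Classes

Let the curves be observed at $N$ equally spaced points, where $N$ is a power of two. Let $v_l,\theta_l\in\mathbb R^N$ be the orthonormal wavelet transforms of $x_l/\sqrt N$ and $\beta_l/\sqrt N$, and stack them into $v,\theta\in\mathbb R^{mN}$. We take the discretized form of (1) as our model:
$$y=v^T\theta+\varepsilon,\qquad \Pr(\varepsilon\le0\mid v)=\tau. \tag{2}$$
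An intercept and bounded scalar covariates with bounded coefficients can be treated as one more block. We observe $n\ge3$ independent copies $(v^{(i)},y_i)$.

Write $P$ for the law of $v$, $\Gamma=Evv^T$, and $\hat\Gamma$ for its sample version. Put $\|\theta\|_G^2=\theta^TG\theta$, $\|\theta\|_{2,1}=\sum_l\|\theta_l\|_2$ and $\mathbb B=\{\theta:\|\theta\|_{2,1}\le1\}$.

Given matrices $T_1,\dots,T_M$ with $mN$ rows, the associated *group ball* is
$$\Theta_0=\Big\{\sum_{g=1}^MT_gb_g:\ \sum_{g=1}^M\|b_g\|_2\le1\Big\}.$$
Single columns give weighted lasso balls. One matrix per predictor gives group lasso balls with $L^2$ or Sobolev norms. One matrix per wavelet, taken across predictors, describes slopes that share the locations of their features. Groups may overlap.

The *sparse group ball* for the penalty $\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_{2,1}$ is
$$\Theta_\kappa=\{\theta:\kappa^{-1}\|\theta\|_1+\|\theta\|_{2,1}\le1\},\qquad\kappa=\lambda_2/\lambda_1 .$$

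Let $\theta_{lj}$ collect the coefficients of slope $l$ at level $j$. For $1\le p\le2$, $1\le q\le\infty$ and $s>1/p-1/2$, the *Besov ball* is
$$\Theta^s_{p,q}=\Big\{\theta:\sum_l\big\|\big(2^{j(s+1/2-1/p)}\|\theta_{lj}\|_p\big)_j\big\|_q\le R_0\Big\}.$$
Here $R_0\le1$ is any positive constant for which the ball lies in $\mathbb B$ for all $N$.

### 2.2 Model Estimation

For a positive semidefinite matrix $G$ and a subspace $W$, define $G^W$ by
$$\theta^TG^W\theta=\min_{w\in W}\|\theta-w\|_G^2 .$$
Thus $\Gamma^W$ is what remains of $\Gamma$ after regressing out the scores $v^Tw$, $w\in W$. Let $\varrho_j$ denote the $j$-th largest eigenvalue, taken to be zero beyond the size of the matrix.

Call a pair $(k,W)$ *adequate for* $G$ if $\dim W\le k$ and
$$j\,\varrho_j(T_g^TG^WT_g)\le k^2/n\qquad\text{for all }g\le M,\ j\le k. \tag{3}$$
The *critical dimension* $k_n$ is the least $k\ge1$ that belongs to an adequate pair for $\Gamma$.

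Let the slope class $\Theta$ be closed and convex, with $\Theta_0\subset\Theta\subset a\Theta_0$ for some $a\ge1$. Section 4.1 computes an adequate pair $(\hat k,\hat W)$ for $\hat\Gamma$. Let $\Pi_g$ project on the first $\hat k$ eigenvectors of $T_g^T\hat\Gamma^{\hat W}T_g$, or on all of them if there are fewer. Our estimator $\hat\theta$ is the $\theta$-component of a solution of
$$\begin{aligned}\min\ &\sum_{i=1}^n\rho_\tau(y_i-v^{(i)T}\vartheta)\\ \text{subject to }\ &\vartheta=w+\sum_gT_g\Pi_gb_g,\quad w\in\hat W,\quad\sum_g\|b_g\|_2\le a,\\ &\theta\in\Theta,\quad\|\vartheta-\theta\|_{\hat\Gamma}\le\eta,\end{aligned} \tag{4}$$
where $\rho_\tau(u)=u\{\tau-1(u<0)\}$ and $\eta^2=a^2\hat k/n$.

If every $T_g$ is a single column, we take $\eta=0$ instead. Then (4) is ordinary quantile regression constrained to $\Theta$. For larger groups the truncation by $\Pi_g$ matters, since constrained least squares can be suboptimal even on one ellipsoid (L. Zhang, 2013).

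## 3 Prediction Error Bounds

We use three conditions.

**A1.** Given $v$, the error has a density that is at most $f_1$ everywhere and at least $f_0>0$ on $[-2,2]$.

**A2.** $\|v_l\|_2\le1$ almost surely, for each $l$.

**A3.** $\Theta\subset\mathbb B$.

Condition A1 allows heteroscedastic and Cauchy errors. Conditions A2 and A3 bound the curves and slopes, and give $|v^T\theta|\le1$. Nothing is assumed about eigenvalues, alignment with the wavelets, or dependence among predictors.

The benchmark is
$$R_n(\Theta,P)=\inf_{\hat f}\sup_{\theta\in\Theta}E\int\{\hat f(v)-v^T\theta\}^2\,dP(v),$$
computed for normal errors with unit variance and $\tau$-quantile zero. The infimum is over all predictors, including those that know $P$.

**Theorem 3.1.** *Assume A1–A3 and $\Theta_0\subset\Theta\subset a\Theta_0$, and put $L=\log(nmM)$. Then*
$$R_n(\Theta,P)\ge c\,\frac{k_n-1}{n\log n},\qquad\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|_\Gamma^2\le Ca^2\,\frac{L^{3/2}k_n+L^{7/2}}n .$$
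*If every $T_g$ is a single column, $a^2$ may be replaced by $a$. The constants depend only on $f_0$ and $f_1$.*

On a group ball we have $a=1$. Its minimax risk is therefore $k_n/n$, up to logarithms and an additive $1/n$, and (4) attains it without knowing $P$.

For one ellipsoid with $\varrho_j(T_1^T\Gamma T_1)\asymp j^{-2r}$, interlacing gives $k_n\asymp n^{1/(2r+1)}$. This recovers the rate of Cai and Yuan (2012). For single columns, (3) bounds a Kolmogorov width, and the formula is the random-design counterpart of that of L. Zhang (2013).

**Theorem 3.2.** *Assume A1 and A2, and let $\hat\theta$ minimize the check loss over $\Theta_\kappa$. For every $P$ and every $\kappa>0$,*
$$\sup_{\theta\in\Theta_\kappa}E\|\hat\theta-\theta\|_\Gamma^2\le C(1+\kappa)\log^{7/2}(nmN)\,\{R_n(\Theta_\kappa,P)+n^{-1}\}.$$

By Lagrange duality, this estimator lies on the path of the penalized estimator with the same ratio $\kappa$. Yu et al. use $\kappa=2$, for which it is minimax up to logarithms for every covariance. If instead $\kappa\ge\sqrt N$, then $\frac12\mathbb B\subset\Theta_\kappa\subset\mathbb B$, and Theorem 3.1 gives a nearly minimax estimator with $a=2$. The next section shows that a loss between these extremes is unavoidable.

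## 4 Implementations and Their Limits

### 4.1 A Greedy Search

For given $G$ and $k$, start from $W=\{0\}$ and repeat the following steps.

1. If $\dim W>k$, report failure.
2. If (3) holds, return $W$.
3. Otherwise choose a pair $(g,j)$ that violates (3). Let $Q$ hold the first $j$ orthonormal eigenvectors of $T_g^TG^WT_g$, and add the columns of $T_gQ$ to $W$.

Each pass raises $\dim W$ by $j$, so there are at most $k+1$ passes. We take $\hat k$ to be the first $k$ at which the search succeeds for $\hat\Gamma$. Under A2 and A3, the pair $(n,\{0\})$ is adequate for both $\Gamma$ and $\hat\Gamma$, so $k_n,\hat k\le n$.

The estimator thus needs polynomially many eigendecompositions and one convex program. For group and sparse group balls, this is a second-order cone program. We suppress rounding errors throughout.

### 4.2 Computational Lower Bounds

Let $Z$ be a $D\times B$ matrix of signs, with $B=\lceil D^\gamma\rceil$ and $\gamma\ge1$. Under the null, its entries are independent and uniform. Under the alternative, the entries in an unknown block $I\times J$ are reset to one.

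**Hypothesis H($\gamma$).** Fix any $0<\epsilon<1/2$, and put $k_1=D^{1/2-\epsilon}$ and $k_2=B^{1/2-\epsilon}$. No randomized polynomial-time test has both error probabilities tending to zero, uniformly over $k_1/2\le|I|\le2k_1$ and $k_2/2\le|J|\le2k_2$.

The standard planted clique conjecture implies H(1), by taking an off-diagonal block of the adjacency matrix. The bipartite planted clique conjecture of Brennan and Bresler (2020) implies H($\gamma$) for every $\gamma$.

A *polynomial-time estimator* below may be randomized, and may return any predictor that can be evaluated in polynomial time. It is also given the class and the law $P$, which will have finite support. We take $m=1$, normal errors and any fixed $\tau$.

**Theorem 4.1.** *Assume H(1), and fix $\zeta>0$ and a polynomial-time estimator. For infinitely many $n$, there are $N\le n$, a ratio $n^{1/4-\zeta}\le\kappa\le n^{1/4}$ and a law $P$ satisfying A2 such that*
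$$R_n(\Theta_\kappa,P)\le n^{-1+\zeta},$$
*while the maximal risk of the estimator over $\Theta_\kappa$ is at least $\kappa\,n^{-1-\zeta}$.*

Thus no polynomial-time estimator satisfies Theorem 3.2 with a smaller power of $1+\kappa$. The lasso ball and the group lasso ball each admit an efficient, nearly minimax estimator for every covariance, but the ball of their sum does not.

**Theorem 4.2.** *Fix $s,p,q,R_0$ as in Section 2.1.*

*(i) If $p\in\{1,2\}$, then under A1 and A2 a polynomial-time estimator has maximal risk at most $C\log^6(nmN)\{R_n(\Theta^s_{p,q},P)+n^{-1}\}$, for every $m$, $N$ and $P$.*

*(ii) If $1<p<2$ and H($\gamma$) holds for all $\gamma$, there is $c>0$ with the following property. For every polynomial-time estimator and infinitely many $n$, there are $N\le n$ and a law $P$ satisfying A2 for which its maximal risk exceeds $n^c\{R_n(\Theta^s_{p,q},P)+n^{-1}\}$. For $1<p<4/3$, H(1) suffices.*

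The proofs hide one strong direction of variation among the finest wavelets. Prediction is easy once this direction is known, and any accurate predictor reveals the planted block.

The reduction adapts several known devices. Berthet and Rigollet (2013) connected planted cliques with sparse eigenvectors. Bresler et al. (2018) regressed one coordinate on the others. Ma and Wu (2015) converted bits to normal variables, and Alon et al. (2011) used graph products to amplify gaps.

## 5 Discussion

Eigenvalue conditions are unnecessary for nearly optimal prediction on lasso and group lasso balls. On sparse group balls and on Besov balls with $1<p<2$, the obstacle is computational, and convexity does not remove it.

The hard laws depend on $n$. They rule out a guarantee for every covariance, but do not show that penalized estimators are poor for a fixed regular covariance. For $4/3\le p<2$ we need the unbalanced bipartite hypothesis, and we have not derived that case from the standard conjecture. We also do not determine the best exponent in Theorem 4.2(ii) or the best logarithmic factors. The upper bounds treat one quantile level and a known radius.

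## 6 Appendix

The Gaussian width of a set $\mathcal C$ is $w(\mathcal C)=E\sup_{x\in\mathcal C}z^Tx$, with $z$ standard normal. Let $\sigma_i$ be independent uniform signs. We use four standard facts. For the first three, see Vershynin (2018), and for the last, Yang and Barron (1999).

**F1** (Sudakov). The set $\mathcal C$ is covered by $\exp\{Cw(\mathcal C)^2/t^2\}$ balls of radius $t$.

**F2** (Contraction). For 1-Lipschitz functions $\phi_i$ and any function $h$,
$$E\sup_x\Big\{\sum_i\sigma_i\phi_i(x_i)+h(x)\Big\}\le E\sup_x\{\sigma^Tx+h(x)\}.$$
Also $E\sup_{x\in\mathcal C}\sigma^Tx\le Cw(\mathcal C)$.

**F3.** If $D\to\infty$ and $N'/D\to\infty$, the smallest singular value of a uniform $D\times N'$ sign matrix is $\{1+o_p(1)\}\sqrt{N'}$.

**F4.** Under A2 and A3, if $\Theta$ is covered by $\mathcal N$ sets of $\|\cdot\|_\Gamma$-diameter $t$, then $R_n(\Theta,P)\le C(t^2+n^{-1}\log\mathcal N)$.

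### 6.1 Three Lemmas

The first lemma shows that a failed search produces a large parallelepiped inside the class.

**Lemma 1.** *If the search fails for $(G,k)$, there is a matrix $U$ with $r$ columns, $k<r\le2k$, such that $U[-1,1]^r\subset\Theta_0$ and $\det(U^TGU)\ge(4n)^{-r}$.*

*Proof.* Let pass $h$ use $(g_h,j_h,Q_h)$ and start from the subspace $W_{h-1}$. Put $r=\sum_hj_h$, so that $k<r\le2k$. Let $U$ have blocks $U_h=\sqrt{j_h}\,T_{g_h}Q_h/r$.

For $\xi\in[-1,1]^r$, the vector $\sqrt{j_h}Q_h\xi_h/r$ has norm at most $j_h/r$. Hence $U\xi\in\Theta_0$. Block Gram–Schmidt orthogonalization and the violation of (3) give
$$\det(U^TGU)=\prod_h\det(U_h^TG^{W_{h-1}}U_h)\ge\prod_h\Big(\frac{k^2}{nr^2}\Big)^{j_h}\ge(4n)^{-r}.\qquad\square$$

**Lemma 2.** *Let $(k,W)$ be adequate for $G=A^TA$, with $k\le n$. Let $\Pi$ project on $AW$, and let $\Pi_g$ project on the first $k$ eigenvectors of $T_g^TG^WT_g$. For $\theta=\sum_gT_gb_g$ with $\sum_g\|b_g\|_2\le1$, put $\theta^\sharp=\sum_gT_g\Pi_gb_g$. Let $\mathcal C$ be the set of all vectors $(I-\Pi)A\theta^\sharp$. Then*
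$$\|(I-\Pi)A(\theta-\theta^\sharp)\|_2^2\le k/n,\qquad w(\mathcal C)\le Ck\sqrt{L/n}.$$

*Proof.* Put $A_g=(I-\Pi)AT_g$, so that $A_g^TA_g=T_g^TG^WT_g$. By (3),
$$\|A_g(I-\Pi_g)\|_{\rm op}^2\le\frac kn,\qquad\|A_g\Pi_g\|_{\rm op}^2\le\frac{k^2}n,\qquad\|A_g\Pi_g\|_F^2\le\frac{k^2(1+\log k)}n .$$
The first bound gives the first claim. The other two, with Gaussian concentration, give
$$w(\mathcal C)=E\max_g\|\Pi_gA_g^Tz\|_2\le\frac k{\sqrt n}\big(\sqrt{1+\log k}+\sqrt{2\log M}\big).\qquad\square$$

The third lemma is of a known type (Rudelson and Vershynin, 2008; Srebro et al., 2010). We prove the two-sided form, using a covering argument in the style of T. Zhang (2002).

**Lemma 3.** *Under A2, with probability at least $1-1/n$, every $\delta$ satisfies*
$$\|\delta\|_\Gamma^2\le C\|\delta\|_{\hat\Gamma}^2+C\frac{\log^3(nm)}n\|\delta\|_{2,1}^2,$$
*and the same inequality with $\Gamma$ and $\hat\Gamma$ exchanged. The constant $C$ is absolute.*

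*Proof.* By homogeneity, take $\delta\in\mathbb B$. Let $\ell=\log(em)$ and $\Psi(b)=\sum_l\|b_l\|_2^{1+1/\ell}$. On $\mathbb B$ we have $0\le\Psi\le1$. Where no block vanishes, the second derivative of $\Psi$ in a direction $h$ is at least
$$\ell^{-1}\sum_l\|b_l\|_2^{1/\ell-1}\|h_l\|_2^2\ge\frac{\|h\|_{2,1}^2}{\ell\sum_l\|b_l\|_2^{1-1/\ell}}\ge\frac{\|h\|_{2,1}^2}{e\ell}.$$
So $\Psi$ is $1/(e\ell)$-strongly convex on $\mathbb B$ for the norm $\|\cdot\|_{2,1}$.

*A cover.* Fix $2n$ design points and a scale $t\in[n^{-1/2},1]$. Start with $\mathcal K=\mathbb B$, and let $b$ minimize $\Psi$ on $\mathcal K$. Suppose some design point $v$ has $|v^T(b-\delta)|>t$. Round $v^T\delta$ to the nearest $c_v\in(t/2)\mathbb Z$, intersect $\mathcal K$ with $\{b':|v^Tb'-c_v|\le t/4\}$, and recompute $b$.

The set $\mathcal K$ still contains $\delta$. The minimizer moves by more than $t/2$ in $\|\cdot\|_{2,1}$, so $\Psi(b)$ rises by at least $t^2/(8e\ell)$. The process therefore stops within $8e\ell/t^2$ steps, and each step is specified by one of at most $Cn^{3/2}$ choices. Hence $\exp(C\ell t^{-2}\log n)$ vectors $b$ approximate every $\delta$ to within $t$ at all $2n$ points.

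*Deviations at one scale.* Let $P_n$ be the empirical law, and put $e_t=C_1\ell\log n/(nt^2)$. We claim that, except with probability $n^{-3}$, every $\delta\in\mathbb B$ satisfies
$$P(|v^T\delta|\ge4t)\le8P_n(|v^T\delta|\ge2t)+e_t, \tag{5}$$
and the same inequality with $P$ and $P_n$ exchanged.

Suppose one of the two fails, and draw an independent second sample. Apply Chernoff's inequality in the first case and Markov's in the second. With conditional probability at least $1/2$, the two empirical laws, in some order, satisfy
$$P^{(1)}_n(|v^T\delta|\ge4t)>4P^{(2)}_n(|v^T\delta|\ge2t)+e_t/2 .$$
For the approximating vector $b$, the counts $n_1,n_2$ of the event $\{|v^Tb|\ge3t\}$ then satisfy $n_1>4n_2+ne_t/2$. In particular, $n_1-n_2>\frac35(n_1+n_2)$ and $n_1+n_2>ne_t/2$.

Under random swaps of paired observations, Hoeffding's inequality bounds the probability of this event by $\exp(-ne_t/12)$. A union bound over the cover proves the claim when $C_1$ is large.

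*Summing the scales.* Let $t$ range over the powers of two in $[n^{-1/2},1]$. For $|x|\le1$,
$$x^2\le64/n+64\sum_tt^2\,1(|x|\ge4t),\qquad\sum_tt^2\,1(|x|\ge2t)\le x^2 .$$
Multiply (5) and its counterpart by $t^2$ and sum over $t$. $\square$

### 6.2 Proof of Theorem 3.1

*Step 1: the lower bound.* We may assume $k_n\ge2$. The search fails for $(\Gamma,k_n-1)$, so Lemma 1 gives a matrix $U$ with $r\ge k_n$ columns.

Consider the submodel $\theta=U\xi$ with prior density $\prod_i\cos^2(\pi\xi_i/2)$ on $[-1,1]^r$. The prior has information $\pi^2I$, and the sample has information $H=nU^T\Gamma U$. Projecting a predictor in $L^2(P)$ on the span of the submodel gives an estimator $\hat\xi$ with no larger loss. The van Trees inequality (Gill and Levit, 1995) gives
$$E(\hat\xi-\xi)(\hat\xi-\xi)^T\succeq(H+\pi^2I)^{-1}.$$
If $h_1,\dots,h_r$ are the eigenvalues of $H$, it follows that $nR_n\ge\sum_ih_i/(h_i+\pi^2)$.

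We have $\prod_ih_i\ge4^{-r}$. Also $h_i\le n$, because unit vectors lie in the cube. If $r'$ of the eigenvalues exceed $1/8$, then $n^{r'}8^{-(r-r')}\ge4^{-r}$. So $r'\ge r\log2/\log(8n)$, which proves the lower bound.

*Step 2: the size of $\hat k$.* Apply Lemma 2 with $A=\Gamma^{1/2}$ and $k=k_n$. For $\theta\in\Theta_0$, the vector $A\theta$ is a sum of three terms: a point in the unit ball of $AW$, a point of $\mathcal C$, and a vector of norm at most $\sqrt{k_n/n}$. A volumetric net for the first term and F1 for the second cover $\Theta_0$ by $\exp(Ck_nL)$ sets of $\Gamma$-diameter at most $6\sqrt{k_n/n}$.

On the event of Lemma 3, these sets have $\hat\Gamma$-diameter at most $t$, where $nt^2=C(k_n+L^3)$.

If $\hat k\ge2$, apply Lemma 1 to $(\hat\Gamma,\hat k-1)$, obtaining $U$ with $r\ge\hat k$ columns. The image of the cube under $(U^T\hat\Gamma U)^{1/2}$ has volume at least $n^{-r/2}$. A subset of $\mathbb R^r$ of diameter $t$ has volume at most $(2\pi et^2/r)^{r/2}$. Therefore
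$$1\le\exp(Ck_nL)\,(2\pi e\,nt^2/r)^{r/2}.$$
Either $r\le2\pi e^3nt^2$ or $r\le Ck_nL$. In both cases,
$$\hat k\le C(k_nL+L^3). \tag{6}$$

*Step 3: the error at the observed curves.* Condition on the design. Let $\theta^*$ be the true slope, and let $A$ be the design matrix divided by $\sqrt n$. Use Lemma 2 for the pair $(\hat k,\hat W)$.

For a feasible point $(\vartheta,\theta)$ of (4), put $\Delta=A(\vartheta-\theta^*)$, $d_i=\sqrt n\,\Delta_i$ and
$$\mathcal L(\Delta)=n^{-1}\sum_i\{\rho_\tau(\varepsilon_i-d_i)-\rho_\tau(\varepsilon_i)\}.$$
Let $\bar{\mathcal L}$ be the expectation of $\mathcal L$. The $i$-th summand has mean $\int_0^{d_i}\{F_i(u)-F_i(0)\}\,du$, where $F_i$ is the conditional distribution function of $\varepsilon_i$. By A1, this mean lies between $f_0\min(d_i^2,4)/2$ and $f_1d_i^2/2$.

Since $|v^{(i)T}(\theta-\theta^*)|\le2$, we have $|d_i|\le\min(|d_i|,2)+|v^{(i)T}(\vartheta-\theta)|$. Hence
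$$\tfrac14f_0\|\Delta\|_2^2-\tfrac12f_0\eta^2\le\bar{\mathcal L}(\Delta)\le\tfrac12f_1\|\Delta\|_2^2 .$$

Lemma 2, applied to $\theta^*/a$, gives a feasible pair $(\vartheta,\theta^*)$ with $\|\Delta\|_2\le\eta$. For single columns, take $\vartheta=\theta^*$. Comparing the minimizer $\hat\Delta$ with this point gives
$$\tfrac18f_0E\|\hat\Delta\|_2^2\le E\sup_\Delta\big\{(\bar{\mathcal L}-\mathcal L)(\Delta)-\tfrac18f_0\|\Delta\|_2^2\big\}+C\eta^2,$$
where the supremum is over feasible points. By symmetrization and F2, its expectation is at most
$$E\sup_\Delta\big\{2n^{-1/2}\sigma^T\Delta-\tfrac18f_0\|\Delta\|_2^2\big\}.$$

Write $\Delta=\Pi\Delta+(I-\Pi)A\vartheta-(I-\Pi)A\theta^*$. Together with the quadratic term, the first part contributes at most $CE\|\Pi\sigma\|_2^2/n\le C\hat k/n$. The second part lies in $a\mathcal C$ and contributes at most $Ca\hat k\sqrt L/n$. The third part is fixed and contributes zero. Since $\|\hat\theta-\theta^*\|_{\hat\Gamma}\le\|\hat\Delta\|_2+\eta$, we obtain
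$$E\big(\|\hat\theta-\theta^*\|_{\hat\Gamma}^2\mid\text{design}\big)\le C\big(\eta^2+a\hat k\sqrt L/n\big). \tag{7}$$

*Step 4: new curves.* On the event of Lemma 3, apply that lemma to $\hat\theta-\theta^*\in2\mathbb B$ and use (6) and (7). The complementary event has probability at most $1/n$, and the loss is at most 4. This proves both upper bounds. $\square$

### 6.3 Proofs of Theorems 3.2 and 4.2(i)

Combining the two inequalities of Theorem 3.1 bounds the maximal risk by $Ca^2L^{7/2}(R_n+n^{-1})$. For single columns, $a$ replaces $a^2$.

The ball $\Theta_\kappa$ lies between the $\ell_1$ balls of radii $\kappa/(1+\kappa)$ and $\kappa$. Taking $a=1+\kappa$ proves Theorem 3.2.

For $p\in\{1,2\}$, the set $\Theta^s_{p,1}$ is a group ball with $M\le mN$. Its groups are single coefficients when $p=1$ and whole levels when $p=2$. Moreover,
$$\Theta^s_{p,1}\subset\Theta^s_{p,q}\subset(1+\log_2N)\,\Theta^s_{p,1}.$$
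This proves Theorem 4.2(i). $\square$

### 6.4 Proofs of Theorems 4.1 and 4.2(ii)

We use either $(t,\gamma)=(2,1)$, or $t=1$ with $\gamma>1$. Put $u=t\gamma>1$. Fix a small $\epsilon>0$, and let $D$ be large.

*Step 1: the design.* Set aside one column $h$ of $Z$. Form a matrix $X$ whose columns are all entrywise products of $t$ distinct remaining columns. Append fresh uniform sign columns until the total number $N_0$ is the power of two in $[2B^t,4B^t)$. Then $N_0\asymp D^u$, and at least half of the columns are fresh.

Suppose that the alternative holds and that the index of $h$ belongs to $J$. Let $S$ index the products whose factors all lie in $J$. Then $K=|S|\asymp D^{u(1/2-\epsilon)}$. Write
$$X=1_I1_S^T+\Xi .$$

The entries of $\Xi$ lie in $[-1,1]$. Its rows outside $I$ are i.i.d. with identity second moment. Its rows in $I$ are also i.i.d. In such a row, each entry is zero or a nonempty product of independent signs, and each product occurs at most $|J|^{t-1}$ times. Their second moment therefore has operator norm at most $|J|^{t-1}$. Note that $|I||J|^{t-1}\le4D$.

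Apply Lemma 3, with blocks of size one, to each of these two sets of rows. With probability tending to one,
$$\|\Xi\delta\|_2^2\le CD\|\delta\|_2^2+C\log^3D\,\|\delta\|_1^2\qquad\text{for all }\delta. \tag{8}$$

By Markov's inequality, $\|\Xi1_S\|_2^2\le DK\log D$ with probability tending to one. By F3, we can then solve $X\theta'=-\Xi1_S/K$ with a short vector $\theta'$ supported on the fresh columns. This gives
$$X\theta^\circ=1_I,\qquad\theta^\circ=\frac{1_S}K+\theta',\qquad\|\theta'\|_2^2\le\frac{4D\log D}{KN_0}. \tag{9}$$
Call $X$ *good* if (8) and (9) hold.

Take $N=2N_0$, and identify the columns of $X$ with the finest wavelet level. All other coordinates of the design are zero, so we ignore them. Steps 4 and 5 choose a deterministic $\Lambda\le D^{C}$ such that $\theta^\circ/\Lambda\in\Theta$ for every good $X$. Put
$$\mu=1/\log D,\qquad\nu=\lceil\max(D,\Lambda^2N_0)\rceil,\qquad n=D\nu .$$
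Let $P$ be uniform on the rows of $\mu\Lambda X/\sqrt{2\nu}$. These rows have norm at most one, so A2 holds. Moreover,
$$n\|\theta\|_\Gamma^2=\tfrac12\mu^2\|X\Lambda\theta\|_2^2. \tag{10}$$
For the slope $\theta^\circ/\Lambda$, the regression function equals $\mu/\sqrt{2\nu}$ on the rows in $I$ and zero elsewhere.

*Step 2: the minimax risk.* Fix an integer $j\ge0$. For $\delta\in\Lambda\Theta$, let $\delta'$ be $\delta$ with its $j$ largest coordinates in absolute value set to zero. Put $\omega_j=\sup_\delta\|\Xi\delta'\|_2^2$.

Each vector $X\delta$ lies within $\sqrt{\omega_j}$ of the span of $1_I$ and $j$ columns of $X$. There are at most $N_0^j$ such subspaces. Take unit nets of their balls of radius $\sqrt n$. Then (10) and F4 give
$$nR_n(\Theta,P)\le C\{(j+1)\log D+\omega_j\}. \tag{11}$$

*Step 3: an accurate estimator detects the block.* We claim that, under H($\gamma$), every polynomial-time estimator has
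$$\text{maximal risk}>\frac{k_1}{n\log^3D} \tag{12}$$
for some good $X$, for infinitely many $D$. Suppose not. We construct a test.

Let $\varphi$ be the standard normal density. If $h_i=1$, draw $Y_i$ from $N(\mu,1)$. If $h_i=-1$, draw it by rejection sampling from the density proportional to $\{2\varphi(x)-\varphi(x-\mu)\}_+$.

For $i\in I$, the variable $Y_i$ is exactly $N(\mu,1)$. For $i\notin I$, the sign $h_i$ is uniform and independent of $X$. The function $2\varphi(x)-\varphi(x-\mu)$ is negative only where $x>\mu^{-1}\log2$. So the law of $Y_i$ is within $\exp(-c\log^2D)$ of $N(0,1)$ in total variation.

For each row, draw independent standard normal variables $z_1,\dots,z_{2\nu}$, with average $\bar z$, and form
$$Y_i/\sqrt{2\nu}+z_r-\bar z,\qquad r=1,\dots,2\nu .$$
If $Y_i\sim N(\mu_i,1)$, these variables are i.i.d. $N(\mu_i/\sqrt{2\nu},1)$. Subtract the standard normal $\tau$-quantile from each of them.

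Now draw $n$ rows uniformly, and give each drawn row its next unused response. The supply runs out with probability at most $De^{-\nu/3}$. Given a good $X$, the result is within $o(1)$ in total variation of a sample from (2) with law $P$ and slope $\theta^\circ/\Lambda$.

Run the estimator, and let $\hat I$ be the set of rows whose prediction exceeds $\mu/(2\sqrt{2\nu})$. Each misclassified row adds at least $\mu^2/(8n)$ to the loss. As (12) fails, an exact sample gives $E|\hat I\triangle I|\le8k_1/\log D$. Hence $|\hat I\triangle I|\le|I|/5$ with probability tending to one. In that case,
$$|\hat I|\ge k_1/4,\quad\text{and at least }k_2/2\text{ columns of }Z\text{ have sum at least }|\hat I|/2\text{ over }\hat I. \tag{13}$$

The test repeats this construction with every column in the role of $h$, and rejects if (13) ever holds. It runs in polynomial time, and its power tends to one.

Put $k'=\lceil k_2/2\rceil$. Under the null, Hoeffding's inequality bounds the probability that any set of rows satisfies (13) by
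$$\sum_{r\ge k_1/4}D^rB^{k'}e^{-rk'/8}\to0 .$$
This contradicts H($\gamma$) and proves the claim.

*Step 4: the sparse group ball.* Take $(t,\gamma)=(2,1)$, $\kappa=\sqrt D$ and $\Lambda=D^{-1/2+2\epsilon}$. Here $K\asymp D^{1-2\epsilon}$. By (9) and $\|\theta'\|_1\le\sqrt{N_0}\|\theta'\|_2$,
$$\kappa^{-1}\|\theta^\circ\|_1+\|\theta^\circ\|_2\le C\sqrt{\log D/K}\le\Lambda .$$
Also $n\asymp D^{2+4\epsilon}$, so $N\le n$.

Every $\delta\in\Lambda\Theta_\kappa$ has $\|\delta\|_2\le\Lambda$ and $\|\delta\|_1\le\kappa\Lambda$. By (8), $\omega_0\le CD^{4\epsilon}\log^3D$. Thus (11) gives $nR_n\le D^{5\epsilon}$, whereas (12) gives a maximal risk of at least $\kappa D^{-2\epsilon}/n$. Choosing $\epsilon$ small relative to $\zeta$ proves Theorem 4.1.

*Step 5: Besov balls.* Put $\alpha=2-2/p\in(0,1)$, and choose a rational $u$ with
$$1<\frac2{1+\alpha}\le u<\frac1\alpha .$$
This is always possible with $t=1$ and $\gamma=u$. If $p<4/3$, then $\alpha<1/2$, and we may instead take $(t,\gamma)=(2,1)$.

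By (9), Hölder's inequality and $u(1+\alpha)\ge2$,
$$\|\theta^\circ\|_p^2\le2K^{-\alpha}+\frac{8N_0^{-\alpha}D\log D}K\le\chi^2,\qquad\text{where }\chi^2=D^{-u\alpha/2+2u\epsilon}.$$
Set $\Lambda=\chi N_0^{s+1/2-1/p}/R_0$. The finest level of $\Lambda\Theta^s_{p,q}$ is then exactly the $\ell_p$ ball of radius $\chi$, so $\theta^\circ/\Lambda\in\Theta^s_{p,q}$. Also $n\ge D\chi^2N_0\ge N$.

For $\|\delta\|_p\le\chi$ and $j\ge1$, we have $\|\delta'\|_2^2\le\chi^2j^{\alpha-1}$ and $\|\delta'\|_1^2\le\chi^2N_0^\alpha$. Hence (8) gives
$$\omega_j\le CD^{2u\epsilon}\log^3D\,\big(D^{1-u\alpha/2}j^{\alpha-1}+D^{u\alpha/2}\big).$$

Take $j=\lceil D^{b}\rceil$, where
$$b=\max\Big\{\frac{2-u\alpha}{4-2\alpha},\ \frac{u\alpha}2\Big\}.$$
Then (11) gives $nR_n\le D^{b+3u\epsilon}$, while (12) gives a maximal risk of at least $D^{1/2-2\epsilon}/n$.

Since $1<u<1/\alpha$, we have $0<b<1/2$. For small $\epsilon$, the maximal risk therefore exceeds $R_n+n^{-1}$ by a positive power of $D$. As $n\le D^{C}$, this proves Theorem 4.2(ii). $\square$
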